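# CANONICAL PROBABILITY METRICS FOR LINEAR TWO-STAGE PROGRAMS: THE WEAKEST METRIC AND EXACT MODULI OF STABILITY

Claude

*Autonomous unpublished manuscript*

We determine how much information on a probability distribution is needed to control a linear two-stage stochastic program with continuous recourse and a compact first-stage set. For fixed recourse and distributions on a polytope in $\mathbb R^s$, there is a weakest metric in which all expected cost functions are Lipschitz stable. It compares expectations of maxima of $s+1$ affine functions, and its empirical rate is $n^{-1/2}$.

The main result concerns complete fixed recourse, deterministic costs, and distributions with a moment of order greater than one. Each such program has an *order* $d$, at most the number of recourse constraints. If all $j$-dimensional projections of the distribution move by at most $\delta$ in the Kantorovich metric, the optimal value moves by $O(\delta\log^\kappa(1/\delta))$, where $\kappa$ is the least even integer not below $\max\{d-j,0\}$. Every program satisfying a nondegeneracy condition attains this bound. In particular, one-dimensional projections suffice up to a logarithmic factor in every dimension.

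If the recourse matrix depends on $k\ge1$ random parameters, then bounded support, deterministic costs, complete recourse and strict dual feasibility yield Hölder stability in the first metric with exponent $1/(k+1)$. This exponent cannot be improved in general.

*MSC subject classification.* Primary: 90C15, 90C31, 60B10. Secondary: 41A30.

*Key words.* Stochastic programming, quantitative stability, probability metrics, two-stage models, projections of measures, random recourse, empirical approximations.

## 1. Introduction

The distribution entering a stochastic program is estimated, discretized or guessed. One therefore needs to know which of its features must be accurate for the optimal value and the decisions to be accurate. We study this question for the linear two-stage program

$$\min\Big\{\int_\Xi f(\xi,x)\,\mu(d\xi):\ x\in X\Big\},\qquad f(\xi,x)=cx+\Phi\big(q(\xi),t(\xi,x)\big), \tag{1}$$

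where

$$t(\xi,x)=h(\xi)-T(\xi)x,\qquad \Phi(u,t)=\inf\{uy:\ Wy=t,\ y\ge0\}.$$

Here $X\subset\mathbb R^m$ is nonempty and compact, $\Xi\subseteq\mathbb R^s$ is a polyhedron, the recourse matrix $W$ has $r$ rows, and $q,h,T$ are affine in $\xi$. We write $v(\mu)$ and $S(\mu)$ for the optimal value and the solution set. The Borel probability measures on $\Xi$ form the set $\mathcal P(\Xi)$, and $\mathcal P_p(\Xi)$ consists of those with a finite $p$th moment. We put $\mu g=\int g\,d\mu$ and denote the Euclidean unit ball by $\mathbb B$.

Rachev and Römisch (2002, Theorems 2.3 and 2.4) showed that the *minimal information (m.i.) metric*

$$d_{\mathcal F}(\mu,\nu)=\sup_{x\in X}|(\mu-\nu)f(\cdot,x)|$$

governs the stability of (1):

$$|v(\mu)-v(\nu)|\le d_{\mathcal F}(\mu,\nu),\qquad S(\nu)\subseteq S(\mu)+\Psi_\mu\big(d_{\mathcal F}(\mu,\nu)\big)\mathbb B. \tag{2}$$

The increasing function $\Psi_\mu$ is determined by the growth of the objective near $S(\mu)$. Because $d_{\mathcal F}$ changes with the model, they proposed to bound it by a *canonical* metric that serves a whole class of models, a notion which they left partly informal. For (1) they chose the Fortet–Mourier metric $\zeta_2$. For deterministic costs they chose the Kantorovich metric $\zeta_1\le\zeta_2$, which is the supremum of $|(\mu-\nu)g|$ over all 1-Lipschitz functions $g$.

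These metrics are sufficient for stability. We ask what is necessary, and what is lost if less is known.

**Example 1.1.** A newsboy who orders $x$ copies and faces demand $\xi$ has the shortage $(\xi-x)_+$. Only the one-dimensional quantities $\int(\xi-x)_+\,\mu(d\xi)$ matter to him. Suppose now that he sells $r$ titles and covers shortages by rush bundles containing one copy of each. The number of bundles is

$$\max\{0,\xi_1-x_1,\dots,\xi_r-x_r\},$$

and its expectation depends on the joint distribution. If the law of every combination $\langle a,\xi\rangle$ with $\|a\|=1$ is known within $\delta$, how well is the optimal value known? Example 3.3 gives the answer.

Let $\mathcal M_j$ be the class of functions $\max\{\ell_0,\dots,\ell_j\}$ on $\mathbb R^s$, where each $\ell_i$ is affine and 1-Lipschitz. For $j\ge1$ and $\mu,\nu\in\mathcal P_1(\mathbb R^s)$ we define

$$\sigma_j(\mu,\nu)=\sup_{\varphi\in\mathcal M_j}|(\mu-\nu)\varphi|,\qquad \zeta^{(j)}(\mu,\nu)=\sup_P\zeta_1(\mu P^{-1},\nu P^{-1}),$$

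where $P$ runs over the orthogonal projections of rank at most $j$. Both are metrics by the Cramér–Wold theorem. Writing $\varphi=\ell_0+\max\{0,\ell_1-\ell_0,\dots,\ell_j-\ell_0\}$ shows that

$$\sigma_j\le3\zeta^{(j)}\le3\zeta_1. \tag{3}$$

The *order* of a continuous piecewise affine function is the least $d$ for which it lies in the linear span of $\mathcal M_d$. Throughout,

$$\kappa(d,j)=\text{the least even integer that is at least }\max\{d-j,0\}.$$

Our analysis has three steps.

In the *first step* we identify the weakest canonical metric. Let $\Xi$ be bounded. A pseudometric bounds the m.i. metric of every well-defined model (1), up to a constant depending on the model, if and only if it bounds a positive multiple of $\sigma_s$ (Theorem 3.1).

The *second step* contains the main result, Theorem 3.2. Let the costs be deterministic, let the recourse function be finite everywhere and of order $d\ge1$, and let $\mu\in\mathcal P_p(\Xi)$ for some $p>1$. The set $\Xi$ may be unbounded. For $\rho=\sigma_j$ and for $\rho=\zeta^{(j)}$ we prove

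$$\sup\{|v(\mu)-v(\nu)|:\ \rho(\mu,\nu)\le\delta\}\ \asymp\ \delta\log^{\kappa(d,j)}(1/\delta)\qquad(\delta\to0). \tag{4}$$

Here $\asymp$ means equality up to constant factors. The upper bound needs no density, and its constant does not depend on $s$ or $m$. The lower bound holds whenever, for some solution $x^*$, the map $t(\cdot,x^*)$ is onto and vanishes at a point near which $\mu$ has a density bounded away from zero. Thus (4) gives the modulus of each such program individually.

In the *third step* we show that fixed recourse is essential. With $k$ random parameters in $W$, and under the conditions of §3.3, stability in $\sigma_s$ holds with the Hölder exponent $1/(k+1)$, and in general with no larger one (Theorem 3.4).

Transport metrics have been used for two-stage stability since Römisch and Schultz (1991). They underlie scenario reduction (Dupačová et al. 2003) and were extended to random recourse by Römisch and Wets (2007). Their slow convergence in high dimensions is one reason for the return to model-dependent distances; see Henrion and Römisch (2022) and, for problem-dependent transport costs, Peyrousset and Tran (2026). The metrics $\sigma_j$ do not depend on the model and still converge at the rate $n^{-1/2}$ under a second moment condition. The metric $\sigma_1$ is close to the lift zonoid distance of Koshevoy and Mosler (1998) and to a test statistic of Bertsimas et al. (2018). For distances of the type $\zeta^{(j)}$, see Paty and Cuturi (2019) and Niles-Weed and Rigollet (2022).

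A second line of work quantifies the Cramér–Wold theorem. Zaitsev (1998) showed that recovering a measure from its projections is unstable in the uniform distance. For measures on $\mathbb B$, Bobkov and Götze (2024) proved $\zeta_1\le18(\zeta^{(1)})^{2/(s+2)}$ and showed that the exponent cannot exceed $2/s$ when $s\ge3$; see also Niles-Weed and Shkrob (2026). Together with stability in $\zeta_1$, this gives the modulus $\delta^{2/(s+2)}$ for $j=1$. We know of no earlier bound for general complete recourse whose exponent does not decay with the dimension. By (4), the true exponent is one.

The notion of order comes from the theory of piecewise affine functions (Wang and Sun 2005, Hertrich et al. 2023, Koutschan et al. 2024). That theory decides when a function is *exactly* a combination of maxima with fewer arguments. Our main technical task is to find the cost of representing it *approximately* when it is not.

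Section 2 compares the metrics and constructs the extremal perturbations. Section 3 treats two-stage models, and §4 treats empirical approximations. In §5 we apply the results to the approximation of recourse functions by simple recourse functions.

## 2. Quantitative comparison of the metrics

A function on $\mathbb R^s$ is *piecewise affine* if it is continuous and affine on each cell of a finite arrangement of hyperplanes. Adding a large multiple of the sum of the distances to these hyperplanes makes it convex. It therefore belongs, for some $N\in\mathbb N$, to the class

$$\mathcal D_N=\{N(\varphi-\tilde\varphi):\ \varphi,\tilde\varphi\in\mathcal M_N\}.$$

A *$j$-sum of weight $A$* is a finite sum $g=a_0+\sum_{i\ge1}a_i\varphi_i$ with $\varphi_i\in\mathcal M_j$ and $\sum_{i\ge1}|a_i|\le A$. Such a function is $A$-Lipschitz and satisfies $|(\mu-\nu)g|\le A\sigma_j(\mu,\nu)$. The total variation norm of a measure $\eta$ is denoted by $\|\eta\|$, and $C$ stands for constants that may change from line to line.

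The first part of the following lemma is due to Wang and Sun (2005). We repeat the argument because we need a bound on the coefficients.

**Lemma 2.1.** *(i) For $N>s$, every $\varphi\in\mathcal M_N$ is an $(N-1)$-sum of weight $2^N$. Hence $\sigma_N\le C_N\sigma_s$ for all $N$, and piecewise affine functions on $\mathbb R^s$ have order at most $s$.*

*(ii) Let $g,\tilde g\in\mathcal D_N$ satisfy $|g|,|\tilde g|\le B$ on $\Xi$. Then*

$$|(\mu-\nu)(g\tilde g)|\le C_NB\,\sigma_s(\mu,\nu)\qquad(\mu,\nu\in\mathcal P_1(\Xi)).$$

*Proof.* (i) The gradients of $\ell_0,\dots,\ell_N$ are affinely dependent. Hence there are disjoint nonempty index sets $I,I'$ such that a convex combination of the $\ell_i$, $i\in I$, differs by a constant from a convex combination of the $\ell_i$, $i\in I'$. After interchanging the sets if necessary, we have $\min_{i\in I}\ell_i\le u:=\max_{i\notin I}\ell_i$ everywhere. Inclusion and exclusion gives

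$$u=\min_{i\in I}\max\{u,\ell_i\}=\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}\max\big\{u,\max_{i\in J}\ell_i\big\}.$$

The term $J=I$ is $\pm\varphi$. The function $u$ and all other maxima belong to $\mathcal M_{N-1}$.

(ii) We use $4g\tilde g=(g+\tilde g)^2-(g-\tilde g)^2$ and

$$y^2=2\int_0^{2B}\big[(y-b)_++(-y-b)_+\big]\,db\qquad(|y|\le2B).$$

Sums of maxima are maxima, and $(\varphi-\tilde\varphi-b)_+=\max\{\varphi-b,\tilde\varphi\}-\tilde\varphi$. Hence the functions $(\pm g\pm\tilde g-b)_+$ lie in $\mathcal D_{N'}$, where $N'$ depends only on $N$. Now apply (i). □

The key to the upper bounds is that a median can be replaced by a signed average of affine combinations of its three arguments, at the price of two logarithms. The proof develops the classical fact that exponentials of piecewise linear functions have logarithmically growing Fourier algebra norms (Kahane 1970). We use the tent function

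$$\Delta(y)=y_+-2(y-4)_++(y-8)_+ .$$

**Lemma 2.2.** *For each $\varepsilon\in(0,1/2]$ there is a signed measure $\Pi$ on the plane $\{\lambda\in\mathbb R^3:\lambda_0+\lambda_1+\lambda_2=1\}$ such that*

$$\int\|\lambda\|_1\,|\Pi|(d\lambda)\le C\log^2(1/\varepsilon),\qquad \Big|\int\Delta(\langle\lambda,t\rangle-u)\,\Pi(d\lambda)-\Delta(\operatorname{med}t-u)\Big|\le\varepsilon$$

*for all $t\in[-3,1]^3$ and $u\in\mathbb R$. The constant $C$ is absolute.*

*Proof.* Put $F(z)=\exp(\mathrm i\operatorname{med}(0,z_1,z_2))$ for $z\in\mathbb R^2$. Fix an even real function $\chi\in C_c^\infty(\mathbb R^2)$ with $\chi(0)=1$. For $N\ge2$ let $F_N(z)=F(z)\chi(z/N)$. These functions have compact support and are uniformly Lipschitz.

The lines $z_1=0$, $z_2=0$ and $z_1=z_2$ cut the plane into six sectors, on each of which the median is linear. Hence $F_N$ and each of its first partial derivatives is a sum of at most twelve terms

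$$\beta\,e^{\mathrm i\langle a,z\rangle}\,1_K(z)\,\tilde\chi(z/N),$$

where $|\beta|\le1$, $\|a\|\le1$, $K$ is a sector, and $\tilde\chi\in\{\chi,\partial_1\chi,\partial_2\chi\}$. Let $e_1,e_2$ generate $K$. Integrating by parts at most once along each of these vectors bounds the Fourier transform of the term at $\omega$ by

$$C\prod_{l=1}^2\frac{N}{1+N|\langle\omega-a,e_l\rangle|}. \tag{5}$$

With $\hat F_N(\omega)=\int e^{-\mathrm i\langle\omega,z\rangle}F_N(z)\,dz$, define

$$\Pi_0(d\omega)=(2\pi)^{-2}\hat F_N(\omega)\exp\big(-\|\omega\|^2/(2N^2)\big)\,d\omega .$$

This measure is real because $F_N(-z)=\overline{F_N(z)}$. The integral of (5) against the Gaussian factor is at most $C\log^2N$. Applying this to $F_N$ and to its derivatives gives

$$\int(1+\|\omega\|)\,|\Pi_0|(d\omega)\le C\log^2N. \tag{6}$$

Let $Z$ be a standard normal vector in $\mathbb R^2$. Then

$$G(z):=\int e^{\mathrm i\langle\omega,z\rangle}\,\Pi_0(d\omega)=\mathbb EF_N(z+Z/N),$$

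and therefore

$$|G(z)-F(z)|\le C/N+C\min\{1,\|z\|/N\}\le CN^{-1/2}(1+\|z\|)^{1/2}.$$

Let $\Pi$ be the image of $\Pi_0$ under $\omega\mapsto(1-\omega_1-\omega_2,\omega_1,\omega_2)$. For $t\in[-3,1]^3$, put $z=(t_1-t_0,t_2-t_0)$. The median commutes with translations and with multiplication by every real number $\alpha$, including negative ones. Thus

$$\Big|\int e^{\mathrm i\alpha\langle\lambda,t\rangle}\,\Pi(d\lambda)-e^{\mathrm i\alpha\operatorname{med}t}\Big|=|G(\alpha z)-F(\alpha z)|\le CN^{-1/2}(1+|\alpha|)^{1/2}.$$

The Fourier transform of $\Delta(\cdot-u)$ is bounded by $C(1+\alpha^2)^{-1}$, uniformly in $u$. By Fourier inversion, the error in the lemma is at most $CN^{-1/2}$. We take $N$ to be a large multiple of $\varepsilon^{-2}$ and use (6). □

**Proposition 2.3.** *Let $d,j\ge1$, $\kappa=\kappa(d,j)$ and $\varepsilon\in(0,1/2]$. Every $\varphi\in\mathcal M_d$ is approximated within $\varepsilon$ on $\mathbb B$ by a $j$-sum of weight $C\log^\kappa(1/\varepsilon)$, where $C$ depends only on $\kappa$.*

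*Proof.* The case $\kappa=0$ is trivial. Next let $d=j+2$ and $\varphi=\max\{\ell_0,\dots,\ell_{j+2}\}$. We may assume $\varphi(0)=0$. A function $\ell_i$ with $\ell_i(0)<-2$ is never maximal on $\mathbb B$, and we replace it by a copy of one that vanishes at $0$. All $\ell_i$ then map $\mathbb B$ into $[-3,1]$.

Put $u=\max\{\ell_3,\dots,\ell_{j+2}\}$. Of the three pairwise maxima of three numbers, two equal the maximum and one equals the median. Also, $\max\{\ell_i,\ell_l\}=\operatorname{med}(\ell_i,\ell_l,1)$ on $\mathbb B$. Hence, on $\mathbb B$,

$$\varphi=u+\frac12\sum_{0\le i<l\le2}\big(\operatorname{med}(\ell_i,\ell_l,1)-u\big)_+-\frac12\big(\operatorname{med}(\ell_0,\ell_1,\ell_2)-u\big)_+ .$$

The four arguments of $(\cdot)_+$ are at most $4$. We may therefore replace $(\cdot)_+$ by $\Delta$ and apply Lemma 2.2 with $\varepsilon/2$.

Let $t$ be one of the four triples of affine functions, and put $y=\langle\lambda,t\rangle$. Since $\|\lambda\|_1\ge1$, the function

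$$\Delta(y-u)=\max\{y,u\}-2\max\{y-4,u\}+\max\{y-8,u\}$$

is a $j$-sum of weight $4\|\lambda\|_1$. As an element of $C(\mathbb B)$, it is bounded and continuous in $\lambda$. Its integral against $\Pi$ is thus a uniform limit of $j$-sums of weight $C\log^2(1/\varepsilon)$. After halving $\varepsilon$, this proves the case $d=j+2$.

In general $\mathcal M_d\subseteq\mathcal M_{j+\kappa}$. We apply the preceding step $\kappa/2$ times, each time to every summand and with accuracy $\varepsilon'$. The resulting $j$-sum has weight $C\log^\kappa(1/\varepsilon')$. Its error is at most $C\varepsilon'\log^\kappa(1/\varepsilon')\le C\sqrt{\varepsilon'}$. It remains to take $\varepsilon'$ equal to a small multiple of $\varepsilon^2$. □

We can now show that all the metrics $\sigma_j$ agree up to logarithms.

**Theorem 2.4.** *Let $d,j\ge1$, $p>1$ and $M,\delta>0$. Let $\mu,\nu\in\mathcal P_1(\mathbb R^s)$ satisfy*

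$$\sup_{\|a\|=1}\int|\langle a,\xi\rangle|^p\,\mu(d\xi)\le M^p,\qquad\sigma_j(\mu,\nu)\le\delta .$$

*Then*

$$\sigma_d(\mu,\nu)\le C\delta\log^{\kappa(d,j)}(e+M/\delta),$$

*where $C$ depends only on $d$ and $p$.*

*Proof.* Each class $\mathcal M_j$ is invariant under $\varphi\mapsto R\varphi(\cdot/R)$ for $R>0$, so we may assume $M=1$. Fix a nonconstant $\varphi\in\mathcal M_d$. Projecting both measures onto the span of the gradients of its affine pieces preserves the hypotheses. We may thus assume $s\le d+1$.

For $b\ge0$, the function $(|\xi_i|-b)_+$ is a sum of two members of $\mathcal M_1$. Its integrals under $\mu$ and $\nu$ therefore differ by at most $2\delta$. If $\delta\ge1/2$, the choice $b=0$ gives

$$|(\mu-\nu)\varphi|\le\int\|\xi\|\,(\mu+\nu)(d\xi)\le s(2+2\delta)\le C\delta.$$

Now let $\delta<1/2$, $b=\delta^{-1/(p-1)}$ and $R=b\sqrt s$. By Proposition 2.3 and scaling, there is a $j$-sum $g$ of weight $A\le C\log^{\kappa(d,j)}(1/\delta)$ with $|\varphi-g|\le\delta$ on $R\mathbb B$. Since $\varphi-g$ is $(1+A)$-Lipschitz,

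$$|\varphi(\xi)-g(\xi)|\le\delta+(1+A)\sqrt s\sum_{i=1}^s(|\xi_i|-b)_+\qquad(\xi\in\mathbb R^s).$$

Each summand has $\mu$-integral at most $b^{1-p}=\delta$, and hence $\nu$-integral at most $3\delta$. Consequently

$$|(\mu-\nu)\varphi|\le A\delta+2\delta+4s^{3/2}(1+A)\delta. \qquad\square$$

For the lower bounds we need a local description of the order. A *step function* on an affine space is a possibly vector-valued function that is constant on each open cell of a finite arrangement. Its *jump* across an oriented hyperplane $H$ is a step function on $H$ for the induced arrangement. The jump vanishes unless $H$ belongs to the arrangement, and a step function with no jumps is constant.

A *flag of length $d$* is a chain $H_1\supset\dots\supset H_d$ in which $H_i$ is an oriented hyperplane of $H_{i-1}$, with $H_0=\mathbb R^s$. Taking jumps successively defines the *iterated jump* along the flag, a step function on $H_d$. The next lemma is part of Theorem III.5 of Koutschan et al. (2024), whose localization argument we follow.

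**Lemma 2.5.** *If a piecewise affine function $g$ has order $d\ge1$, then $\nabla g$ has a nonzero iterated jump along some flag of length $d$.*

*Proof.* We show by induction on $d\le s$ that the order is less than $d$ if all iterated jumps of length $d$ vanish. For $d=1$, the gradient is constant.

Let $d>1$. The iterated jumps of length $d-1$ are then constants, and only finitely many are nonzero. For each flat $E$ in which one of the corresponding flags ends, choose $\xi_E\in E$ lying only on those hyperplanes of the arrangement that contain $E$. Using the directional derivative, put

$$g_E(\xi)=g(\xi_E)+g'(\xi_E;\xi-\xi_E).$$

This function agrees with $g$ near $\xi_E$ and is piecewise affine for the hyperplanes containing $E$. Its pieces agree on $E$. It is therefore an affine function plus a function of $d-1$ linear forms, and has order at most $d-1$ by Lemma 2.1.

The iterated jumps of $\nabla g_E$ of length $d-1$ equal those of $\nabla g$ on flags ending in $E$, and they vanish on all other flags. The induction hypothesis thus applies to $g-\sum_Eg_E$. □

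The following perturbations are almost invisible in $j$-dimensional projections, yet they are detected by any given function of order $d$.

**Proposition 2.6.** *Let $g$ be piecewise affine of order $d\ge1$, and let $g(\bar\xi+\cdot)$ be positively homogeneous. Let $B$ be an open ball around $\bar\xi$ and let $j\ge1$. There are constants $C,K>0$ such that, for all small $\varepsilon>0$, some signed measure $\eta_\varepsilon$ has the following properties.*

*(i) It has total mass zero, support in $B$, and a density bounded in modulus by $\varepsilon^{-K}$.*

*(ii) $|\eta_\varepsilon(\psi\circ P)|\le1$ for every 1-Lipschitz $\psi$ and every orthogonal projection $P$ of rank at most $j$.*

*(iii) $\eta_\varepsilon g\ge C^{-1}\log^{\kappa(d,j)}(1/\varepsilon)$.*

*Proof.* Write $\kappa=\kappa(d,j)$ and $L=\log(1/\varepsilon)$.

*Coordinates.* By homogeneity, we may assume that all hyperplanes of the arrangement pass through $\bar\xi$. Lemma 2.5 provides a unit vector $e$ and a flag along which $\partial_eg$ has a nonzero iterated jump. The cells are cones with apex $\bar\xi$. Hence this jump has a value $\gamma\ne0$ at some point $\xi^0\in H_d\cap B$ that lies only on hyperplanes containing $H_d$.

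Choose orthonormal coordinates $y$ with origin $\xi^0$, compatible with the orientations, such that $H_i=\{y_1=\dots=y_i=0\}$. For a small $\theta>0$ consider

$$\Omega=\{y:\ y_1\ne0,\quad |y_i|\le\theta|y_{i+1}|\ \ (i<d),\quad |y_i|\le\theta\ \ (i\ge d)\}.$$

On $\Omega$, the affine function defining a hyperplane of the arrangement has constant sign if the hyperplane misses $\xi^0$. Otherwise that function has the form $\sum_{i\le d}\beta_iy_i$, and its sign is that of its last nonzero term. Thus $\partial_eg=G(\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_d)$ on $\Omega$ for some function $G$. By the definition of the iterated jump,

$$\sum_{z\in\{-1,1\}^d}z_1\cdots z_d\,G(z)=\gamma. \tag{7}$$

*The measure.* For $i=1,\dots,d$ put $a_i=\varepsilon^{2(d-i)+2}$ and define a signed measure on $\mathbb R$ by

$$\tau_i(dy)=y^{-1}\,1\{a_i\le|y|\le a_i/\varepsilon\}\,dy,\qquad\text{so that }\|\tau_i\|=2L .$$

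Let $U$ be the uniform distribution on $[-\varepsilon,\varepsilon]^{s-d}$ and let $\tau=\tau_1\otimes\dots\otimes\tau_d\otimes U$. With $b=\varepsilon a_1$, define $\eta$ by

$$\eta\phi=\int\frac{\phi(y+be)-\phi(y)}b\,\tau(dy).$$

This measure satisfies (i) for a suitable $K$ and all small $\varepsilon$. If $\varepsilon\le\theta/4$ and $y\in\operatorname{supp}\tau$, the segment $[y,y+be]$ lies in $\Omega$, and its first $d$ coordinates keep their signs. Hence (7) gives

$$\eta g=\tau(\partial_eg)=\gamma L^d. \tag{8}$$

The difference quotient of $\psi\circ P$ is a function of $Py$ bounded by one, so $|\eta(\psi\circ P)|\le\|\tau P^{-1}\|$. We shall prove

$$\|\tau P^{-1}\|\le C_0L^{d-\kappa} \tag{9}$$

with $C_0\ge1$ depending only on $d$. By (8) and (9), the measure $\eta_\varepsilon=\operatorname{sgn}(\gamma)\,\eta/(C_0L^{d-\kappa})$ then has all three properties.

*The projections.* Put $V(w)=\int_{|w|}^\infty y^{-1}\sin y\,dy$. Both $V$ and $V'$ are square integrable, so $V$ is the Fourier transform of an integrable function. Direct computation gives

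$$\hat\tau_i(w):=\int e^{\mathrm iwy}\,\tau_i(dy)=2\mathrm i\operatorname{sgn}(w)\big[V(a_iw)-V(a_iw/\varepsilon)\big].$$

Dilations preserve total variation. Hence $\hat\tau_i(w)=\operatorname{sgn}(w)\,\hat\tau_i^*(w)$ for complex measures $\tau_i^*$ whose norms are bounded by an absolute constant.

The Fourier transform of $\tau P^{-1}$ is the restriction of $\hat\tau$ to the range $E$ of $P$. If one of the coordinates $\omega_1,\dots,\omega_d$ vanishes identically on $E$, then $\tau P^{-1}=0$. Otherwise $z_i=\operatorname{sgn}\omega_i\in\{-1,1\}$ almost everywhere on $E$. We claim that

$$z_1\cdots z_d=\sum_{|J|\le d-\kappa}\alpha_J\prod_{i\in J}z_i\quad\text{a.e. on }E,\qquad\sum_J|\alpha_J|\le C_d, \tag{10}$$

where $J$ runs over subsets of $\{1,\dots,d\}$.

To see this we use relations of the kind studied by Varchenko and Gelfand (1987). If $|J|>j$, there is a linear relation $\sum_{i\in I}\beta_i\omega_i=0$ on $E$, with $\emptyset\ne I\subseteq J$ and all $\beta_i\ne0$. Its terms cannot all have the same sign, so

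$$\prod_{i\in I}(1+z_i\operatorname{sgn}\beta_i)=\prod_{i\in I}(1-z_i\operatorname{sgn}\beta_i)=0 .$$

Adding or subtracting these identities expresses $\prod_{i\in I}z_i$ through products over proper subsets of $I$ whose cardinalities have the parity of $|I|$. The coefficients are $\pm1$. Starting from $J=\{1,\dots,d\}$ and repeating this substitution, we arrive at sets $J$ with $|J|\le j$ and $|J|\equiv d\pmod2$. Such sets satisfy $|J|\le d-\kappa$, which proves (10).

Multiplying (10) by $\prod_i\hat\tau_i^*(\omega_i)$ yields

$$\prod_{i=1}^d\hat\tau_i(\omega_i)=\sum_{|J|\le d-\kappa}\alpha_J\prod_{i\in J}\hat\tau_i(\omega_i)\prod_{i\notin J}\hat\tau_i^*(\omega_i)$$

almost everywhere on $E$, and everywhere on $E$ by continuity. Hence $\tau P^{-1}=\sum_J\alpha_J\tau^JP^{-1}$, where $\tau^J$ is obtained from $\tau$ by replacing $\tau_i$ with $\tau_i^*$ for $i\notin J$. Since $\|\tau^J\|\le CL^{|J|}$, we obtain (9). □

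## 3. Stability of linear two-stage models

By (2), each bound on $d_{\mathcal F}$ in this section is also a bound for optimal values and solution sets.

### 3.1. Fixed recourse models

We impose relatively complete recourse and dual feasibility:

**(A)** For all $(\xi,x)\in\Xi\times X$, the linear program defining $\Phi(q(\xi),t(\xi,x))$ and its dual are feasible.

The pairs $(u,t)$ for which both programs are feasible form a polyhedral cone $\mathcal K$. The function $\Phi$ is finite and continuous on $\mathcal K$, and $\mathcal K$ is a finite union of polyhedral cones on each of which $\Phi$ is bilinear (Walkup and Wets 1969; Rachev and Römisch 2002, Lemma 3.1).

**Theorem 3.1.** *Let $\Xi\subset\mathbb R^s$ be a polytope and $\rho$ a pseudometric on $\mathcal P(\Xi)$. The following are equivalent.*

*(i) For every model (1) satisfying (A), there is a constant $C$ with $d_{\mathcal F}\le C\rho$.*

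*(ii) For every such model, there is a constant $C$ with $|v(\mu)-v(\nu)|\le C\rho(\mu,\nu)$ for all $\mu,\nu\in\mathcal P(\Xi)$ and all first-stage cost vectors $c$.*

*(iii) There is a constant $C$ with $\sigma_s\le C\rho$.*

*Proof.* Since $d_{\mathcal F}$ does not depend on $c$, (i) implies (ii).

Assume (ii), and let $\Xi\subseteq R\mathbb B$. Take the first-stage variables $x=(a_i,b_i)_{i=0}^s$ in the box $X$ given by $a_i\in[-1,1]^s$ and $b_i\in[-2R,0]$. Take the recourse cost

$$Q(\xi,x)=\min\{y\in\mathbb R:\ y\ge\langle a_i,\xi\rangle+b_i,\ i=0,\dots,s\}.$$

After splitting $y$ and adding slack variables, this is a model (1) satisfying (A). As in the proof of Proposition 2.3, every $\varphi\in\mathcal M_s$ agrees on $\Xi$ with some $Q(\cdot,x)$, $x\in X$, up to a constant.

Given $x\in X$, let $-c$ be a subgradient at $x$ of the finite convex function $x'\mapsto\mu Q(\cdot,x')$. For this cost vector we have $x\in S(\mu)$, and hence

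$$(\mu-\nu)Q(\cdot,x)\le v(\mu)-v(\nu)\le C\rho(\mu,\nu).$$

Interchanging $\mu$ and $\nu$ proves (iii).

To deduce (i) from (iii), we show that $d_{\mathcal F}\le C\sigma_s$ for every model. Intersect $\mathcal K$ with a cube containing all points $(q(\xi),t(\xi,x))$ with $(\xi,x)\in\Xi\times X$. Triangulate this polytope so that $\Phi$ is a polynomial of degree at most two on each simplex, and let $\phi_a$ be the hat function of the vertex $a$.

On each simplex, $\Phi$ is a unique quadratic form in the barycentric coordinates. The coefficient of $\phi_a\phi_b$ is determined by the values of $\Phi$ on $[a,b]$, so it is the same for all simplices containing that segment. Thus

$$\Phi=\sum_{a,b}\beta_{ab}\phi_a\phi_b$$

on the polytope (cf. Billera 1989).

Composing with the Euclidean projection onto the polytope extends each $\phi_a$ to a piecewise affine function on the whole space. As $X$ is compact, the functions $\xi\mapsto\phi_a(q(\xi),t(\xi,x))$ belong to a class $\mathcal D_N$ that does not depend on $x$. They are bounded by one, and Lemma 2.1(ii) completes the proof. □

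Together with Theorem 2.4, this shows that on a polytope every model satisfying (A) obeys

$$d_{\mathcal F}(\mu,\nu)\le C\delta\log^{\kappa(s,j)}(e+1/\delta)\qquad\text{whenever }\sigma_j(\mu,\nu)\le\delta .$$

Here the costs, the technology matrix and the right-hand side may all be random.

### 3.2. Complete recourse models with deterministic costs

We now allow $\Xi$ to be unbounded and assume:

**(B)** The vector $q$ is deterministic, $\{Wy:y\ge0\}=\mathbb R^r$, and $D=\{z:W'z\le q\}$ is nonempty.

Then $D$ is a polytope, and $\Phi(t):=\Phi(q,t)=\max_{z\in D}\langle z,t\rangle$ is piecewise affine and positively homogeneous. We call its order $d$ the *order of the program*. By Lemma 2.1, $d\le r$. We exclude the trivial case $d=0$, in which $\Phi$ is linear.

**Theorem 3.2.** *Assume (B), let the program have order $d\ge1$, and let $\mu\in\mathcal P_p(\Xi)$ for some $p>1$. Let $j\ge1$, $\kappa=\kappa(d,j)$, and let $\rho$ be either $\sigma_j$ or $\zeta^{(j)}$.*

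*(i) Let $M>0$ bound the $p$th moments of $\mu$ as in Theorem 2.4, and let $\Lambda$ bound the Lipschitz constants of $t(\cdot,x)$, $x\in X$. For all $\delta>0$ and all $\nu\in\mathcal P_1(\Xi)$ with $\rho(\mu,\nu)\le\delta$,*

$$|v(\mu)-v(\nu)|\le d_{\mathcal F}(\mu,\nu)\le C\Lambda\,\delta\log^\kappa(e+M/\delta),$$

*where $C$ depends only on $W$, $q$ and $p$.*

*(ii) Suppose that, for some $x^*\in S(\mu)$, the affine map $t(\cdot,x^*):\mathbb R^s\to\mathbb R^r$ is onto and vanishes at a point $\bar\xi$. Suppose also that $\mu$ dominates a positive multiple of Lebesgue measure on a ball around $\bar\xi$. Then*

$$\sup\{|v(\mu)-v(\nu)|:\ \nu\in\mathcal P_1(\Xi),\ \rho(\mu,\nu)\le\delta\}\ \asymp\ \delta\log^\kappa(1/\delta)\qquad(\delta\to0).$$

*Proof.* (i) The function $\Phi$ is a $d$-sum of some weight $A$ depending only on $W$ and $q$. Hence $f(\cdot,x)$ is a $d$-sum of weight $A\Lambda$ for every $x\in X$, and $d_{\mathcal F}\le A\Lambda\sigma_d$. The claim follows from Theorem 2.4 and (3).

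(ii) Only the lower bound remains, and by (3) it suffices to treat $\rho=\zeta^{(j)}$. Let $g=\Phi(t(\cdot,x^*))$. Composition with an affine map cannot increase the order, and $t(\cdot,x^*)$ has an affine right inverse. Hence $g$ has order $d$. Moreover, $g(\bar\xi+\cdot)$ is positively homogeneous.

Apply Proposition 2.6 to the given ball with $\varepsilon=\delta^{1/(2K)}$, and put $\nu=\mu-\delta\eta_\varepsilon$. The density of $\delta\eta_\varepsilon$ is bounded by $\delta^{1/2}$, so $\nu\in\mathcal P_1(\Xi)$ for small $\delta$. Property (ii) of that proposition gives $\zeta^{(j)}(\mu,\nu)\le\delta$. Property (iii) gives

$$v(\nu)\le cx^*+\nu g=v(\mu)-\delta\,\eta_\varepsilon g\le v(\mu)-C^{-1}\delta\log^\kappa(1/\delta). \qquad\square$$

The hypotheses of (ii) hold, for instance, if $h(\xi)=\xi$, the matrix $T$ is deterministic, and $\mu$ has a positive continuous density on $\mathbb R^r$. Whenever they hold, $j$-dimensional projections give a Lipschitz estimate at $\mu$ if and only if $j\ge d$. The order is therefore exactly the dimension of the projections that the program needs.

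**Example 3.3 (Example 1.1 continued).** The function $\Phi(t)=\max\{0,t_1,\dots,t_r\}$ has order $r$ (Hertrich et al. 2023). Let the demand have a finite variance and a density bounded away from zero near an optimal order vector. If its one-dimensional projections are known within $\delta$ in $\zeta_1$, the largest possible error in the optimal value has the following exact order.

| Number of titles $r$ | Largest error |
|---|---|
| $1$ | $\delta$ |
| $2$ or $3$ | $\delta\log^2(1/\delta)$ |
| $4$ or $5$ | $\delta\log^4(1/\delta)$ |
| general $r$ | $\delta\log^{2\lfloor r/2\rfloor}(1/\delta)$ |

### 3.3. Random recourse models

We replace $W$ by $W(w(\xi))$, where $w:\mathbb R^s\to\mathbb R^k$ and $W(\cdot)$ are affine, $k\ge1$, and $w(\Xi)\subseteq[0,1]^k$. We assume:

**(C)** The vector $q$ is deterministic. For every $w\in[0,1]^k$, we have $\{W(w)y:y\ge0\}=\mathbb R^r$ and the system $W(w)'z<q$ is solvable.

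In this subsection $\Phi(w,t)=\min\{qy:W(w)y=t,\ y\ge0\}$ and $f(\xi,x)=cx+\Phi(w(\xi),t(\xi,x))$.

**Theorem 3.4.** *Let $\Xi$ be a polytope and assume (C). There is a constant $C$ such that*

$$d_{\mathcal F}(\mu,\nu)\le C\sigma_s(\mu,\nu)^{1/(k+1)}\qquad(\mu,\nu\in\mathcal P(\Xi)).$$

*For each $k$ there is such a model, with $s=2k+1$, for which no estimate $|v(\mu)-v(\nu)|\le C\sigma_s(\mu,\nu)^\gamma$ with $\gamma>1/(k+1)$ holds for all $\mu,\nu\in\mathcal P(\Xi)$.*

*Proof. Upper bound.* The dual feasible sets are bounded uniformly in $w$. Otherwise, normalizing an unbounded sequence would give $z\ne0$ with $W(w)'z\le0$ for some $w$, contrary to complete recourse. Hence the functions $\Phi(w,\cdot)$ are maxima of boundedly many linear functions with bounded gradients.

For bounded $t$, the primal solutions are also uniformly bounded. Otherwise we would obtain $y\ge0$, $y\ne0$, with $W(w)y=0$ and $qy\le0$, contrary to strict dual feasibility. If $z$ is dual optimal at $(w,t)$ and $y$ is primal optimal at $(\tilde w,t)$, then

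$$\Phi(w,t)\le qy+\langle z,t-W(w)y\rangle=\Phi(\tilde w,t)+\langle z,(W(\tilde w)-W(w))y\rangle .$$

Thus $\Phi$ is Lipschitz in $w$, uniformly for bounded $t$.

For $l\ge0$, triangulate $[0,1]^k$ by the hyperplanes $w_i\in2^{-l}\mathbb Z$ and $w_i-w_{i'}\in2^{-l}\mathbb Z$. These triangulations are nested. Let $\phi_a^l$ be their hat functions, and put

$$\Phi_l(w,t)=\sum_a\phi_a^l(w)\Phi(a,t),\qquad\Phi_{-1}=0 .$$

For bounded $t$ we have $|\Phi-\Phi_l|\le C2^{-l}$. Nestedness gives

$$\Phi_l(w,t)-\Phi_{l-1}(w,t)=2^l\sum_a\big(2^{-l}\phi_a^l(w)\big)\big(\Phi(a,t)-\Phi_{l-1}(a,t)\big).$$

Substitute $w=w(\xi)$ and $t=t(\xi,x)$. Both factors in each summand are bounded by $C2^{-l}$ on $\Xi$.

Both factors also belong to a class $\mathcal D_N$ that does not depend on $l$, $a$ or $x$. Indeed, the first has the form $2^{-l}\phi(2^l(w-a))$ for one fixed piecewise affine function $\phi$. The second combines at most $k+2$ functions $\Phi(a',t)$ with coefficients of modulus at most one.

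There are at most $C2^{lk}$ vertices on level $l$. Applying Lemma 2.1(ii) and summing over the levels $0,\dots,l$ gives

$$d_{\mathcal F}(\mu,\nu)\le C\big(2^{-l}+2^{lk}\sigma_s(\mu,\nu)\big)\qquad(l\ge0).$$

Since $\sigma_s$ is bounded on $\mathcal P(\Xi)$, minimizing over $l$ proves the estimate.

*Sharpness.* Let $X=\{0\}$ and $\xi=(w,t,t_0)\in\Xi=[0,1]^k\times[0,1]^k\times[-1,k+1]$. Minimize the sum of all components of $y^+,y^-\in\mathbb R^k_+$ and $y_0^+,y_0^-\ge0$ subject to

$$y^+-y^-=t,\qquad\langle w,y^+-y^-\rangle+y_0^+-y_0^-=t_0 .$$

Condition (C) holds, and the recourse cost is $\|t\|_1+|t_0-\langle w,t\rangle|$.

Choose $\beta\in C_c^\infty(-1,1)$ with $\beta^{(2k)}(0)\ne0$, normalized so that $\psi=\beta^{(2k+2)}$ has $L_1$-norm $2$. Let $\chi$ be a smooth probability density with compact support in $(0,1)^k$. For $0<\varepsilon\le1/2$, let $\eta$ have the density

$$\varepsilon^{-1}\psi\big((t_0-\langle w,t\rangle)/\varepsilon\big)\,\chi(w)\chi(t).$$

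Its positive and negative parts are probability measures $\mu,\nu$ on $\Xi$, and it annihilates affine functions. Integrating first in $t_0$, we find

$$|v(\mu)-v(\nu)|=\varepsilon\Big|\int|y|\psi(y)\,dy\Big|=2|\beta^{(2k)}(0)|\,\varepsilon. \tag{11}$$

At a frequency $\omega=(\omega',\omega'',\omega_0)$ with $\omega_0\ne0$, integration in $t_0$ and then in $t$ gives

$$|\hat\eta(\omega)|\le|\hat\psi(\varepsilon\omega_0)|\int\chi(w)\,|\hat\chi(\omega''+\omega_0w)|\,dw\le C|\hat\psi(\varepsilon\omega_0)|\,|\omega_0|^{-k}.$$

If $\omega_0=0$, then $\hat\eta(\omega)=0$.

Let $a$ be a unit vector with last coordinate $a_0$. The function $b\mapsto\int(\langle a,\xi\rangle-b)_+\,\eta(d\xi)$ is continuous and has compact support. Its Fourier transform at $\alpha$ has modulus $\alpha^{-2}|\hat\eta(\alpha a)|$. The function therefore vanishes if $a_0=0$. Otherwise, Fourier inversion and the substitution $u=\varepsilon\alpha a_0$ bound it by

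$$C|a_0|\,\varepsilon^{k+1}\int|\hat\psi(u)|\,|u|^{-k-2}\,du\le C\varepsilon^{k+1}.$$

Hence $\sigma_1(\mu,\nu)\le C\varepsilon^{k+1}$. Theorem 2.4 yields $\sigma_s(\mu,\nu)\le C\varepsilon^{k+1}\log^{2k}(1/\varepsilon)$. Comparison with (11) as $\varepsilon\to0$ completes the proof. □

## 4. Empirical approximations

Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. If $\mu$ has a bounded density, then $\zeta_1(\mu,\mu_n)\ge C^{-1}n^{-1/s}$. This is because balls whose radius is a small multiple of $n^{-1/s}$, centered at the observations, carry at most half of the mass of $\mu$. A Fortet–Mourier ball around $\mu_n$ must therefore have at least this radius in order to contain $\mu$.

The metrics $\sigma_j$ give much smaller confidence regions, which are still independent of the model.

**Proposition 4.1.** *Let $\mu\in\mathcal P_2(\Xi)$, $j\ge1$ and $\beta\in(0,1)$. There is $C_0>0$, depending only on $s$, $j$ and the second moment of $\mu$, such that $\mathbb E\,\sigma_j(\mu,\mu_n)\le C_0n^{-1/2}$. Put*

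$$\delta_n=\frac{C_0}{\beta\sqrt n},\qquad\mathcal B_n=\{\nu\in\mathcal P_1(\Xi):\ \sigma_j(\nu,\mu_n)\le2\delta_n\}.$$

*For each $n\ge2$ there is an event of probability at least $1-\beta$ on which $\mu\in\mathcal B_n$ and, simultaneously for all models satisfying (B) with order $d\ge1$,*

$$\sup_{\nu\in\mathcal B_n}|v(\nu)-v(\mu)|\le\sup_{\nu\in\mathcal B_n}d_{\mathcal F}(\mu,\nu)\le Cn^{-1/2}(\log n)^{\kappa(d,j)}.$$

*The constant $C$ depends on the model, $\mu$, $j$ and $\beta$. Under the hypotheses of Theorem 3.2(ii), both suprema have exactly this order on that event as $n\to\infty$.*

*Proof.* In the definition of $\sigma_j$ we may require $\varphi(0)=0$. The supremum may also be restricted to a countable dense set of coefficients, so it is measurable. The resulting class has the envelope $\|\xi\|$. Its subgraphs are unions of $j+1$ half-spaces of $\mathbb R^{s+1}$, so it is a VC-subgraph class. For such a class, the expected uniform deviation is at most $n^{-1/2}$ times the $L_2(\mu)$-norm of the envelope times a constant depending on the VC index (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). This proves the first assertion.

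By Markov's inequality, $\sigma_j(\mu,\mu_n)\le\delta_n$ with probability at least $1-\beta$. On this event, $\mathcal B_n$ lies between the $\sigma_j$-balls of radii $\delta_n$ and $3\delta_n$ around $\mu$. Theorem 3.2 gives the remaining assertions. □

On the same event, a decision minimizing the worst expected cost over $\mathcal B_n$ is suboptimal for $\mu$ by at most $2Cn^{-1/2}(\log n)^{\kappa(d,j)}$. The proposition also shows that, on a full-dimensional polytope with $s\ge3$, neither $\zeta_1$ nor $\zeta_2$ is bounded by a multiple of $\sigma_s$. By Theorem 3.1, these metrics are strictly stronger than fixed recourse requires.

## 5. Approximation by simple recourse

Simple recourse functions are sums of newsboy terms, and their expectations require only one-dimensional integrals. This motivates separable approximations of general recourse functions (Birge and Wets 1989). Since

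$$\max\{\ell_0,\ell_1\}=(\ell_0)_+-(-\ell_0)_++(\ell_1-\ell_0)_+,$$

a 1-sum has the form $\beta_0+\sum_{i\ge1}\beta_i(\langle a_i,t\rangle-b_i)_+$ with $\|a_i\|=1$. It is thus a difference of two simple recourse functions. Its least weight agrees, up to a factor of four, with the least total penalty $\sum_{i\ge1}|\beta_i|$.

The same functions are the ReLU networks with one hidden layer, and the total penalty is their usual norm. Ongie et al. (2020) and McCarty (2023) showed that piecewise affine functions in general have no exact representation of finite norm, even with infinitely many terms. The results of §2 give the rate at which the norm must diverge.

**Theorem 5.1.** *Let $\Phi$ be a positively homogeneous piecewise affine function on $\mathbb R^r$ of order $d\ge1$, and let $j\ge1$. Let $A_j(\varepsilon)$ be the infimum of the weights of $j$-sums that approximate $\Phi$ within $\varepsilon$ on $\mathbb B$. Then*

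$$A_j(\varepsilon)\asymp\log^{\kappa(d,j)}(1/\varepsilon)\qquad(\varepsilon\to0).$$

*In particular, $A_1(\varepsilon)\asymp\log^{2\lfloor d/2\rfloor}(1/\varepsilon)$.*

*Proof.* The upper bound follows by applying Proposition 2.3 to each term in a representation of $\Phi$ as a $d$-sum.

Conversely, let $g$ be a $j$-sum of weight $A$ with $|\Phi-g|\le\varepsilon$ on $\mathbb B$. Let $\eta$ be the measure of Proposition 2.6 for $\Phi$, the open unit ball, and the parameter $\varepsilon^{1/(2K)}$. Then $\|\eta\|\le C\varepsilon^{-1/2}$. The decomposition used for (3) gives $|\eta g|\le3A$. Therefore

$$C^{-1}\log^{\kappa(d,j)}(1/\varepsilon)\le\eta\Phi\le3A+C\varepsilon^{1/2},$$

which proves the lower bound. □
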